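# Dynamic Regret of Online Frank-Wolfe via a Single Linearization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online Frank-Wolfe follows a drifting sequence of convex losses by solving one linear program per round. Kalhan et al. showed that its dynamic regret is $\mathcal O(\sqrt T(1+V_T+\sqrt{D_T}))$, where $V_T$ and $D_T$ measure the variation of the losses and of their gradients. We give a short proof of this theorem for the algorithm as stated, with any constant momentum parameter. Linearizing each loss once splits the regret of a round into a term that telescopes and the error made in predicting the next gradient. No smoothness, descent lemma, or recursion on the sub-optimality is needed. The same inequality gives the known bound under partial feedback. For smooth losses, a separate argument removes $D_T$ and determines the range of momentum parameters over which the rate holds uniformly.**

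***Index Terms*—Dynamic regret, Frank-Wolfe algorithm, momentum, online convex optimization.**

## I. Introduction

In online convex optimization [1], a learner commits to an action $x_t$ in a convex set $\mathcal X$ and then sees a convex loss $F_t$. When projecting onto $\mathcal X$ is expensive, the Frank-Wolfe method [2], [3] is attractive because it only minimizes linear functions over $\mathcal X$. This paper concerns how well that method follows losses that change over time.

**Dynamic Regret:** Let $x_t^\star$ minimize $F_t$ over $\mathcal X$, and write $F_t^\star=F_t(x_t^\star)$ and $g_t=\nabla F_t(x_t)$. The dynamic regret is

$$\mathbf{Reg}_T^D=\sum_{t=1}^T\big[F_t(x_t)-F_t^\star\big].$$

It can be sublinear only if the drift is limited [4]. We measure drift by

$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|F_t(x)-F_{t-1}(x)|,\qquad D_T=\sum_{t=2}^T\|g_t-g_{t-1}\|^2 .$$

The main theorem of Kalhan et al. [5, Theorem 1] states that, for smooth convex losses, online Frank-Wolfe with step-size $1/\sqrt T$ and a constant momentum parameter $\rho$ satisfies

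$$\mathbf{Reg}_T^D=\mathcal O\Big(\sqrt T\big(1+V_T+\sqrt{D_T}\big)\Big).\tag{1}$$

In [5], both variations also contain a term for $t=1$, involving an auxiliary loss $F_0$. Omitting it only strengthens (1).

**Related Work:** The proof in [5] uses smoothness to derive a recursion between successive sub-optimalities. It takes the linear program to be solved with the current gradient, which is the momentum-free case $\rho=1$. For $\rho<1$, one obtains (1) from [5] by setting the noise to zero in the partial-feedback analysis. That route requires a second descent lemma, a recursion for the squared gradient error, and a corollary that sums it.

Two later works treat $\rho=1$. Wan, Zhang, and Song [6] give the simplest earlier proof known to us. They keep the quadratic upper bound and the sub-optimality recursion, but apply the former to the previous loss, which also removes $D_T$. Zhou, Xu, and Tzoumas [7] prove (1) without smoothness, so the observation that convexity suffices is theirs. Table I compares these results.

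The devices we use have precedents. Linearizing at an averaged iterate so that function values telescope is the mechanism of quasi-monotone subgradient methods [8] and of anytime online-to-batch conversion [9]. Charging a learner for mispredicting the next gradient comes from optimistic online learning [10], which is applied to offline Frank-Wolfe in [11]. Our last theorem adapts to changing losses the primal-dual analysis of conditional gradient methods for a fixed objective [12]–[15].

**Contributions:**

- We prove (1) for every constant $\rho\in(0,1]$ from one inequality and two summations (Sec. III). The key choice is to compare the *previous* solution of the linear program with the *current* minimizer. This removes both the quadratic bound and the sub-optimality recursion of [5], [6].
- The inequality holds for an arbitrary search direction. Momentum therefore costs one linear identity, and noise costs one variance computation (Sec. III-A). This is where the saving over earlier proofs is largest.
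- For smooth losses, we extend the $D_T$-free rate of [6] from $\rho=1$ to all $\rho\ge1/\sqrt T$, and show that this threshold has the right order (Sec. III-B). The proof of (1) does not use this part.

| Reference | Losses | Momentum | Rate at step-size $1/\sqrt T$ |
|---|---|---|---|
| [5] | smooth, convex | constant $\rho$ | $\sqrt T(1+V_T+\sqrt{D_T})$ |
| [7] | convex | $\rho=1$ | $\sqrt T(1+V_T+\sqrt{D_T})$ |
| [6] | smooth, convex | $\rho=1$ | $\sqrt T(1+V_T)$ |
| Theorem 1 | convex | constant $\rho$ | $\sqrt T(1+V_T+\sqrt{D_T})$ |
| Theorem 3 | smooth, convex | $\rho\ge1/\sqrt T$ | $\sqrt T(1+V_T)$ |

TABLE I: Dynamic regret of online Frank-Wolfe with exact gradients.

Sec. II recalls the algorithm, Sec. III contains the analysis, and Sec. IV concludes.

## II. Frank-Wolfe Method

The method of [5] averages past gradients, minimizes the resulting linear function, and moves part of the way toward the minimizer.

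**Algorithm 1** (Online Frank-Wolfe). Fix $\gamma,\rho\in(0,1]$ and $x_1\in\mathcal X$, and set $d_0=0$. For $t=1,2,\dots$, play $x_t$, observe $g_t$, and compute

$$d_t=(1-\rho)d_{t-1}+\rho g_t,\tag{2}$$

$$v_t\in\arg\min_{v\in\mathcal X}\langle d_t,v\rangle,\qquad x_{t+1}=(1-\gamma)x_t+\gamma v_t.\tag{3}$$

We put $x_0=v_0=x_1$. Since $d_0=0$, (3) then holds for $t=0$ as well. We write $\Delta=F_1(x_1)-F_1^\star$ for the initial sub-optimality.

### A. Partial Feedback

Under partial feedback, the learner sees only $g_t+\xi_t$, where $\xi_t$ is random noise, and uses it in place of $g_t$ in (2). The losses are fixed in advance, while the actions, and hence $D_T$, are random.

## III. Dynamic Regret Analysis

The main theorem needs only the following assumption.

**Assumption 1.** *The set $\mathcal X$ is compact and convex, with Euclidean diameter at most $D$. Each $F_t$ is convex and differentiable on $\mathcal X$.*

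**Lemma 1.** *Let $\mathcal X$ and a loss $F$ be as in Assumption 1, and let $x,u\in\mathcal X$. Let $d$ be any vector, let $v$ minimize $\langle d,\cdot\rangle$ over $\mathcal X$, and put $x^+=(1-\gamma)x+\gamma v$ with $\gamma\in(0,1]$. Then*

$$F(x^+)-F(u)\le\Big(\frac1\gamma-1\Big)\big[F(x)-F(x^+)\big]+D\,\|\nabla F(x^+)-d\|.$$

The proof is a single display, given in Appendix A: linearize $F$ at $x^+$ and split $x^+-u$ at $v$. The left side is already the regret of one round, so it remains only to sum.

**Theorem 1.** *Under Assumption 1, for all $\gamma,\rho\in(0,1]$, Algorithm 1 satisfies*

$$\mathbf{Reg}_T^D\le\frac{\Delta+2V_T}{\gamma}+\frac D\rho\Big(\|g_1\|+\sqrt{TD_T}\Big).\tag{4}$$

*In particular, (1) holds for $\gamma=1/\sqrt T$ and any constant $\rho$.*

*Proof.* Let $e_t=g_t-d_{t-1}$. Apply Lemma 1 to the step from $x_{t-1}$ to $x_t$, with $F=F_t$ and $u=x_t^\star$, and sum over $t$:

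$$\mathbf{Reg}_T^D\le\Big(\frac1\gamma-1\Big)\sum_{t=1}^T\big[F_t(x_{t-1})-F_t(x_t)\big]+D\sum_{t=1}^T\|e_t\|.\tag{5}$$

The first sum equals

$$F_1(x_1)-F_T(x_T)+\sum_{t=2}^T(F_t-F_{t-1})(x_{t-1})\le\Delta+2V_T,\tag{6}$$

where we used $F_T(x_T)\ge F_1(x_T)-V_T\ge F_1^\star-V_T$.

For the second sum, (2) gives $e_1=g_1$ and $e_t=(g_t-g_{t-1})+(1-\rho)e_{t-1}$ for $t\ge2$. Taking norms, summing, and applying Cauchy-Schwarz,

$$\rho\sum_{t=1}^T\|e_t\|\le\|g_1\|+\sum_{t=2}^T\|g_t-g_{t-1}\|\le\|g_1\|+\sqrt{TD_T}.\tag{7}$$

Substituting (6) and (7) into (5) gives (4). □

**Remark 1.** The lower-order term $\|g_1\|$ comes from starting at $d_0=0$, and it can be deleted from (4). For $t\ge1$, put $w_t=1-(1-\rho)^t$. The vectors $d_t/w_t$ define the same linear programs as $d_t$, start at $g_1$, and obey (2) with weight $\rho/w_t\in[\rho,1]$. Use them in rounds $t\ge2$. Then $e_2=g_2-g_1$, and (7) becomes $\rho\sum_{t=2}^T\|e_t\|\le\sqrt{TD_T}$. Round 1 costs $\Delta$, which is absorbed in passing from $1/\gamma-1$ to $1/\gamma$.

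### A. Regret Analysis under Partial Feedback

Since Lemma 1 allows any $d$, noise affects only the last sum in (5).

**Assumption 2.** *For all $t$, $\mathbb E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]=0$ and $\mathbb E\|\xi_t\|^2\le\sigma^2$.*

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with partial feedback satisfies*

$$\mathbb E\,\mathbf{Reg}_T^D\le\frac{\Delta+2V_T}{\gamma}+\frac D\rho\Big(\|g_1\|+\mathbb E\sqrt{TD_T}\Big)+D\sigma T\sqrt\rho .$$

*Proof.* Inequalities (5) and (6) hold for every realization. Write $d_t=\bar d_t+n_t$, where $n_t=\rho\sum_{s=1}^t(1-\rho)^{t-s}\xi_s$. Then $\bar d_t$ obeys the noiseless recursion (2), so (7) holds with $g_t-\bar d_{t-1}$ in place of $e_t$. The $\xi_s$ are orthogonal in $L^2$, hence

$$\mathbb E\|n_t\|^2\le\frac{\rho^2\sigma^2}{1-(1-\rho)^2}\le\rho\sigma^2 .$$

Insert $\|e_t\|\le\|g_t-\bar d_{t-1}\|+\|n_{t-1}\|$ into (5), take expectations, and use $\mathbb E\|n_{t-1}\|\le\sigma\sqrt\rho$. □

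With $\gamma=T^{-1/2}$ and $\rho=T^{-1/3}$, the bound is $\mathcal O(T^{5/6}+\sqrt T\,V_T+T^{5/6}\,\mathbb E\sqrt{D_T})$. This recovers [5, Theorem 2], again without smoothness.

### B. Improved Results for Smooth Losses

We return to exact gradients and add the smoothness assumption of [5].

**Assumption 3.** *Each $\nabla F_t$ is $L_1$-Lipschitz on $\mathcal X$.*

**Theorem 3.** *Under Assumptions 1 and 3, for all $\gamma,\rho\in(0,1]$, Algorithm 1 satisfies*

$$\mathbf{Reg}_T^D\le\frac{\Delta+2V_T}{\gamma}+\frac{2V_T}{\rho}+\frac{\gamma TL_1D^2}{2}.$$

The proof is in Appendix B. For $\gamma=1/\sqrt T$ and every $\rho\ge1/\sqrt T$, the regret is at most $\sqrt T(\Delta+4V_T+L_1D^2/2)$. Thus (1) holds on this range with a constant independent of $\rho$. The next example shows that (1) fails when $\rho\sqrt T\to0$.

**Example 1.** Let $\mathcal X=[0,1]$, $x_1=0$, and $T=2m$. Take $F_t(x)=x$ for $t\le m$ and $F_t(x)=-x$ afterwards, so that $\Delta=0$, $V_T=2$, and $D_T=4$. Put $n=\min\{m,1/\rho\}$. Then $d_t>0$ for $1\le t\le m$, and $d_m\ge1-e^{-\rho n}\ge\rho n/2$. Each later round lowers $d_t$ by at most $2\rho$. Hence $d_{m+j}>0$ and $x_{m+j+1}=0$ for all integers $0\le j<n/4$. Each such round $m+j+1$ has regret $1$, so

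$$\mathbf{Reg}_T^D\ge\tfrac14\min\{T/2,\,1/\rho\}.$$

## IV. Conclusions and Future Work

The dynamic regret bound of Kalhan et al. follows from one linearization per round, and the same inequality covers momentum and noisy gradients. For smooth losses, the gradient variation can be dropped, and momentum leaves the rate unchanged as long as $\rho\ge1/\sqrt T$. We have not treated the Meta-Frank-Wolfe variant in [5]. A natural next question is whether the argument of Appendix B can improve the $T^{5/6}$ rate under partial feedback.

## Appendix A: Proof of Lemma 1

Let $g=\nabla F(x^+)$. By convexity and the identity $x^+-v=(1/\gamma-1)(x-x^+)$,

$$F(x^+)-F(u)\le\langle g,x^+-u\rangle=\Big(\frac1\gamma-1\Big)\underbrace{\langle g,x-x^+\rangle}_{\le F(x)-F(x^+)}+\underbrace{\langle g-d,v-u\rangle}_{\le D\|g-d\|}+\underbrace{\langle d,v-u\rangle}_{\le0}.$$

The three bounds follow from convexity, Cauchy-Schwarz, and the choice of $v$, respectively. □

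## Appendix B: Proof of Theorem 3

We split the regret of round $t$ at the value $c_t=F_t(x_t)+\langle g_t,v_t-x_t\rangle$. Integrating the gradient along $[x_t,x_{t+1}]$ and using Assumption 3 gives $F_t(x_{t+1})\le F_t(x_t)+\gamma\langle g_t,v_t-x_t\rangle+\gamma^2L_1D^2/2$. Equivalently,

$$F_t(x_t)-c_t\le\frac{F_t(x_t)-F_t(x_{t+1})}{\gamma}+\frac{\gamma L_1D^2}{2}.\tag{8}$$

For the other part, define the dual function

$$\psi_t(d)=\min_{u,v\in\mathcal X}\big\{F_t(u)+\langle d,v-u\rangle\big\}.$$

Taking $u=v=x_t^\star$ shows that $\psi_t(d)\le F_t^\star=\psi_t(0)$. Also, $|\psi_t(d)-\psi_{t-1}(d)|\le\sup_{\mathcal X}|F_t-F_{t-1}|$ for every $d$.

By (3), the minimum defining $\psi_t(d_t)$ is attained at $(u,v_t)$ for some $u$. Using (2) and then $F_t(u)\ge F_t(x_t)+\langle g_t,u-x_t\rangle$,

$$\begin{aligned}\psi_t(d_t)&=(1-\rho)\big[F_t(u)+\langle d_{t-1},v_t-u\rangle\big]+\rho\big[F_t(u)+\langle g_t,v_t-u\rangle\big]\\&\ge(1-\rho)\psi_t(d_{t-1})+\rho c_t .\end{aligned}$$

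Therefore

$$c_t-F_t^\star\le c_t-\psi_t(d_{t-1})\le\frac{\psi_t(d_t)-\psi_t(d_{t-1})}{\rho}.\tag{9}$$

The numerators in (8) and (9) telescope as in (6):

$$\sum_{t=1}^T\big[F_t(x_t)-F_t(x_{t+1})\big]\le F_1(x_1)-F_T(x_{T+1})+V_T\le\Delta+2V_T,$$

$$\sum_{t=1}^T\big[\psi_t(d_t)-\psi_t(d_{t-1})\big]\le\psi_T(d_T)-\psi_1(0)+V_T\le F_T^\star-F_1^\star+V_T\le2V_T.$$

Adding (8) and (9) and summing over $t$ proves the theorem. □

## References

[1] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[2] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, vol. 3, pp. 95–110, 1956.

[3] E. Hazan and S. Kale, "Projection-free online learning," in *Proc. ICML*, 2012.

[4] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, vol. 63, no. 5, pp. 1227–1244, 2015.

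[5] D. S. Kalhan, A. S. Bedi, A. Koppel, K. Rajawat, H. Hassani, A. Gupta, and A. Banerjee, "Dynamic online learning via Frank-Wolfe algorithm," *IEEE Transactions on Signal Processing*, vol. 69, 2021. Statements and numbering follow the manuscript version.

[6] Y. Wan, L. Zhang, and M. Song, "Improved dynamic regret for online Frank-Wolfe," in *Proc. COLT*, PMLR vol. 195, pp. 3304–3327, 2023.

[7] H. Zhou, Z. Xu, and V. Tzoumas, "Efficient online learning with memory via Frank-Wolfe optimization: Algorithms with bounded dynamic regret and applications to control," arXiv:2301.00497, 2023.

[8] Yu. Nesterov and V. Shikhman, "Quasi-monotone subgradient methods for nonsmooth convex minimization," *Journal of Optimization Theory and Applications*, vol. 165, 2015.

[9] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," in *Proc. ICML*, 2019.

[10] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," in *Proc. COLT*, 2013.

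[11] D. Martínez-Rubio and S. Pokutta, "Beyond short steps in Frank-Wolfe algorithms," arXiv:2501.18773, 2025.

[12] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM Journal on Optimization*, vol. 25, pp. 115–129, 2015.

[13] J. F. Peña, "Generalized conditional subgradient and generalized mirror descent: Duality, convergence, and symmetry," arXiv:1903.00459, 2019.

[14] B. Li, A. Sadeghi, and G. B. Giannakis, "Heavy ball momentum for conditional gradient," in *Proc. NeurIPS*, 2021.

[15] B. O'Donoghue, "Heavy-ball Frank-Wolfe can converge or cycle on the same problem depending on the split," arXiv:2612.18620, 2026.
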